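# A short proof of the error bound for density estimation with minimization of U-divergence

Claude

*Autonomous unpublished manuscript*

**Abstract** Naito and Eguchi (2013) established a non-asymptotic error bound for the density estimator obtained by stagewise minimization of the $U$-loss over a dictionary. We derive it from one elementary fact: two words with weights $p$ and $q$ in a convex combination can be merged into one of them while raising the loss by at most $pqB_U^2/2$. The proof uses no gradient of the loss, and it uses curvature only in the directions that the original assumption controls. Under the same hypotheses, it divides the optimization term of the bound by $4(\theta-1)$ and the stochastic term by at least $2$.

**Keywords** Density estimation · Stagewise minimization · $U$-divergence · Pipage rounding

## 1 Introduction

Stagewise methods build an estimator by mixing in one word of a dictionary at a time. Their analysis in Hilbert space goes back to Jones (1992) and Barron (1993), and Zhang (2003) treated general smooth convex losses. Closely related bounds are known for the algorithm of Frank and Wolfe (1956); see Dunn and Harshbarger (1978) and Jaggi (2013).

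In density estimation, Klemelä (2007) obtained an error bound for the $L_2$ loss, and Naito and Eguchi (2013, Theorem 1) extended it to the $U$-divergence. Their proof runs through five lemmas and two auxiliary functions. Bounds of the same form have since been developed for kernel dictionaries by Nishida and Naito (2021) and for semiparametric regression by Matsuno and Naito (2026).

Our aim is a simpler proof of the theorem of Naito and Eguchi. Its main content is that, at each stage, some single word does almost as well as any convex combination of words. The usual argument linearizes the loss at the current estimator and controls the remainder. We instead take the convex combination and merge its words, two at a time, until one is left.

Merging is not our invention. It is the basic move of pivotal sampling (Deville and Tillé 1998), pipage rounding (Ageev and Sviridenko 2004) and swap rounding (Chekuri et al. 2010). Harvey and Olver (2013) describe the underlying concavity principle, and Tinarrage (2026) applies pivotal sampling to sparse approximation in Euclidean space. Our contribution is to observe that the assumption of Naito and Eguchi directly bounds the cost of a merge, and that this settles the main step with the best possible constant.

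Sections 2 and 3 fix the loss and the estimator. Section 4 states one lemma and the theorem, and Sect. 5 compares the argument with earlier ones. Complete proofs are in the two appendices.

## 2 U-divergence and U-loss function

Let $X_1,\dots,X_n$ be an independent sample from a density $f$ on $\mathbb R^d$. Let $U$ be a twice differentiable convex function on an interval, whose derivative $u=U'$ has inverse $\xi$. Integrals without limits are over $\mathbb R^d$ with respect to Lebesgue measure. The $U$-divergence and the empirical $U$-loss are

$$
D_U(f,\phi)=\int\big[U(\xi(\phi))-U(\xi(f))-f\{\xi(\phi)-\xi(f)\}\big],
$$

$$
\widehat L_U(\phi)=-\frac1n\sum_{i=1}^n\xi(\phi(X_i))+\int U(\xi(\phi)).
$$

The integrand of $D_U$ is nonnegative. The choice $U(t)=e^t$ gives the Kullback-Leibler divergence, and $U(t)=(1+t)^2/2$ gives $\frac12\|f-\phi\|_2^2$. We also write

$$
\nu_n(g)=\frac1n\sum_{i=1}^n g(X_i)-\int fg .
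$$

## 3 Estimator and algorithm

### 3.1 Form of the estimator

Fix a dictionary $\mathcal D$ of densities, which need not be finite. Put $\mathcal A=\xi(\mathcal D)$, and let $\mathcal K=\mathrm{co}(\mathcal A)$ be the set of its finite convex combinations. We call the elements of $\mathcal A$ words. The estimator has the form $u(g)$ with $g\in\mathcal K$, so we work with the convex function

$$
R(g)=\widehat L_U(u(g))=-\frac1n\sum_{i=1}^n g(X_i)+\int U(g),\qquad g\in\mathcal K .
$$

As is implicit in Naito and Eguchi (2013), these quantities are taken to be well defined: $U(g)$ and $fg$ are integrable for $g\in\mathcal K$, and everything under an expectation is measurable. Since $R(g)+\nu_n(g)=\int\{U(g)-fg\}$, we have for $g,h\in\mathcal K$

$$
D_U(f,u(g))=D_U(f,u(h))+R(g)-R(h)+\nu_n(g)-\nu_n(h), \tag{1}
$$

where the value $+\infty$ is allowed on both sides.

### 3.2 Algorithm

Fix $\varepsilon>0$, an integer $M\ge1$ and $\theta>1$, and set $\pi_k=\theta/(k+\theta)$. For $k=0,\dots,M-1$, choose $a_k\in\mathcal A$ so that $g_k=(1-\pi_k)g_{k-1}+\pi_ka_k$ satisfies

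$$
R(g_k)\le\inf_{a\in\mathcal A}R\big((1-\pi_k)g_{k-1}+\pi_ka\big)+\pi_k\varepsilon . \tag{2}
$$

The estimator is $\hat f=u(g_{M-1})$.

Because $\pi_0=1$, the starting point $g_{-1}\in\mathcal K$ has no effect. The case $k=0$ is Step 1 of the algorithm of Naito and Eguchi, and the cases $k\ge1$ are their Step 2, with $\tilde f_k=u(g_k)$. They take $\theta\ge2$.

## 4 Error bounds

### 4.1 Assumption

**Assumption 1** For some constant $B_U^2>0$,

$$
\int U''(g)\,(a-b)^2\le B_U^2\qquad\text{for all } g\in\mathcal K \text{ and } a,b\in\mathcal A .
$$

Assumption 1 of Naito and Eguchi has $(1-\delta)g+\delta a$ in place of $g$, for all $\delta\in[0,1]$. The two are equivalent, since that point lies in $\mathcal K$ and equals $g$ when $\delta=0$.

### 4.2 Lemma

**Lemma 1** *Under Assumption 1, for all $g,h\in\mathcal K$ and $0<\pi\le1$ there is a word $a\in\mathcal A$ such that*

$$
R\big((1-\pi)g+\pi a\big)\le R\big((1-\pi)g+\pi h\big)+\frac{\pi^2B_U^2}{4}.
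$$

*Remark 1* The constant $1/4$ cannot be lowered. Take the $L_2$ loss, a smooth density $\phi$ supported in $(0,1)$, the dictionary $\phi_j=\phi(\cdot-j)$ and the data $X_j=j+\frac12$, for $j=1,\dots,n$ with $n\ge2$. Then Assumption 1 holds with $B_U^2=2\|\phi\|_2^2$, and

$$
R\Big(\sum_j\lambda_j\xi(\phi_j)\Big)=\text{const}+\frac{B_U^2}{4}\sum_j\lambda_j^2
$$

for probability vectors $\lambda$. If $g=h$ has equal weights, then every word $a$ gives $R((1-\pi)h+\pi a)-R(h)=(1-1/n)\pi^2B_U^2/4$.

### 4.3 Error bound for stagewise estimator

**Theorem 1** *Under Assumption 1, for every $\theta>1$,*

$$
E_fD_U(f,\hat f)\le\inf_{g\in\mathcal K}D_U(f,u(g))+E_f\sup_{\phi\in\mathcal D}\nu_n(\xi(\phi))+\frac{\theta^2B_U^2}{4(\theta-1)(M+\theta-1)}+\varepsilon . \tag{3}
$$

*In particular, for $\theta\ge2$,*

$$
E_fD_U(f,\hat f)\le\inf_{g\in\mathcal K}D_U(f,u(g))+2E_f\sup_{\phi\in\mathcal D}|\nu_n(\xi(\phi))|+\frac{\theta^2B_U^2}{M+\theta-1}+\varepsilon . \tag{4}
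$$

Inequality (4) is Theorem 1 of Naito and Eguchi (2013).

*Remark 2* In their Remark 3, Naito and Eguchi note that for squared $L_2$ error and $\theta=2$ their bound has the constant $8$, whereas Klemelä (2007) has $4$. This loss is absent from (3). Here we may take $B_U^2=\sup_{\phi,\bar\phi\in\mathcal D}\|\phi-\bar\phi\|_2^2$, and twice the third term of (3) is

$$
\frac{2B_U^2}{M+1}\le\frac{4\sup_{\phi\in\mathcal D}\|\phi\|_2^2}{M+1}.
$$

The inequality holds because densities have nonnegative inner products.

## 5 Discussion

Lemma 1 does the work of Lemmas 1–3 of Naito and Eguchi (2013). A one-line induction and the identity (1) do the work of their Lemmas 4 and 5.

The shortest other proof we know is obtained by adapting the general analysis of Zhang (2003) or Jaggi (2013). To reach a one-step inequality, that route has four tasks:

1. Show that $R$ has a gradient on $\mathcal K$, including at boundary points, by justifying differentiation under the integral over $\mathbb R^d$.
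2. Extend Assumption 1 from the directions $a-b$ to the directions $a-g$ with $g\in\mathcal K$, by the Jensen or Cauchy-Schwarz inequality.
3. Expand $R$ to second order at the current estimator.
4. Average the linear term over the words of $h$, and bound it by the tangent inequality for convex functions.

The resulting error is $\pi^2B_U^2/2$. Merging needs none of tasks 1, 2 and 4, because it moves only along the directions $a-b$ and no linear term appears. What remains is a one-variable identity, which takes the place of task 3, and the expansion of $(\sum_j p_j)^2$. The error is also halved.

The rest of the proof is standard, and we claim no novelty for it. The recursion (7) is of the kind familiar from the Frank-Wolfe literature, and the passage from loss to divergence is the usual comparison for empirical risk minimizers. The separate bound of Naito and Eguchi on the cost of normalizing $\hat f$ (their Theorem 2) is not treated here.

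## Appendix A: Proof of the lemma

*Proof of Lemma 1* **One merge.** Let $w\in\mathcal K$ be written as a convex combination containing the terms $pa$ and $qb$, where $a,b\in\mathcal A$ and $p,q>0$. Then $w_t=w+t(a-b)$ lies in $\mathcal K$ for $-p\le t\le q$. At each endpoint, one of the two words carries the whole weight $p+q$.

Let $T\ge0$ be the tent function on $[-p,q]$ that vanishes at the endpoints and has peak $T(0)=pq/(p+q)$. Its slopes are $q/(p+q)$ and $-p/(p+q)$, and its area is $pq/2$. For a twice differentiable convex function $r$, integration by parts gives

$$
\frac{q\,r(-p)+p\,r(q)}{p+q}-r(0)=\int_{-p}^qT(t)\,r''(t)\,dt . \tag{5}
$$

(Continuity of $r''$ is not needed, since a monotone, everywhere differentiable function on a compact interval is absolutely continuous; see Rudin 1987, Theorem 7.21.)

Apply (5) to $r(t)=U(w_t(x))$ and integrate over $x$, using Tonelli's theorem on the right. The data term of $R(w_t)$ is affine in $t$, so it contributes nothing to the left side. By Assumption 1,

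$$
\frac{qR(w_{-p})+pR(w_q)}{p+q}-R(w)=\int_{-p}^qT(t)\Big\{\int U''(w_t)(a-b)^2\Big\}dt\le\frac{pq\,B_U^2}{2}. \tag{6}
$$

Hence replacing $pa+qb$ by the better of $(p+q)a$ and $(p+q)b$ raises $R$ by at most $pqB_U^2/2$.

**All merges.** Write $\pi h=\sum_{j=1}^Np_jb_j$ with $b_j\in\mathcal A$, $p_j>0$ and $\sum_jp_j=\pi$. In $(1-\pi)g+\sum_jp_jb_j$, merge $b_1$ with $b_2$, then the survivor with $b_3$, and so on, leaving $(1-\pi)g$ untouched. We end at $(1-\pi)g+\pi a$ for some word $a$, and $R$ has risen by at most

$$
\frac{B_U^2}{2}\sum_{j=2}^N(p_1+\dots+p_{j-1})\,p_j=\frac{B_U^2}{4}\Big(\pi^2-\sum_{j=1}^Np_j^2\Big)\le\frac{\pi^2B_U^2}{4}.\qquad\square
$$

## Appendix B: Proof of the theorem

*Proof of Theorem 1* Fix a nonrandom $h\in\mathcal K$, take $g_{-1}=h$, and put

$$
e_k=R(g_k)-R(h)-\varepsilon,\qquad C=\frac{\theta^2B_U^2}{4(\theta-1)} .
$$

By (2), Lemma 1 and the convexity of $R$,

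$$
e_k\le(1-\pi_k)e_{k-1}+\frac{\pi_k^2B_U^2}{4},\qquad k=0,\dots,M-1. \tag{7}
$$

We claim that $(k+\theta)e_k\le C$. This holds for $k=-1$, because $e_{-1}=-\varepsilon$. If it holds for $k-1$, then (7) gives

$$
(k+\theta)e_k\le k\,e_{k-1}+\frac{(\theta-1)C}{k+\theta}\le\frac{kC+(\theta-1)C}{k+\theta-1}=C .
$$

Now use (1) with $g=g_{M-1}$. Since $\nu_n$ is linear and $g_{M-1}$ is a convex combination of words, we obtain

$$
D_U(f,\hat f)\le D_U(f,u(h))+\frac{C}{M+\theta-1}+\varepsilon+\sup_{a\in\mathcal A}\nu_n(a)-\nu_n(h).
$$

Take expectations, noting that $E_f\nu_n(h)=0$, and then take the infimum over $h$. This proves (3). For $\theta\ge2$, each term on the right of (3) is at most the corresponding term of (4). $\square$

## References

- Ageev, A. A., & Sviridenko, M. I. (2004). Pipage rounding: a new method of constructing algorithms with proven performance guarantee. *Journal of Combinatorial Optimization*, 8, 307–328.
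- Barron, A. R. (1993). Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Transactions on Information Theory*, 39, 930–945.
- Chekuri, C., Vondrák, J., & Zenklusen, R. (2010). Dependent randomized rounding via exchange properties of combinatorial structures. In *Proceedings of the 51st IEEE symposium on foundations of computer science* (pp. 575–584).
- Deville, J.-C., & Tillé, Y. (1998). Unequal probability sampling without replacement through a splitting method. *Biometrika*, 85, 89–101.
- Dunn, J. C., & Harshbarger, S. (1978). Conditional gradient algorithms with open loop step size rules. *Journal of Mathematical Analysis and Applications*, 62, 432–444.
- Frank, M., & Wolfe, P. (1956). An algorithm for quadratic programming. *Naval Research Logistics Quarterly*, 3, 95–110.
- Harvey, N. J. A., & Olver, N. (2013). Pipage rounding, pessimistic estimators and matrix concentration. arXiv:1307.2274.
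- Jaggi, M. (2013). Revisiting Frank-Wolfe: projection-free sparse convex optimization. In *Proceedings of the 30th international conference on machine learning* (pp. 427–435).
- Jones, L. K. (1992). A simple lemma on greedy approximation in Hilbert space and convergence rates for projection pursuit regression and neural network training. *Annals of Statistics*, 20, 608–613.
- Klemelä, J. (2007). Density estimation with stagewise optimization of the empirical risk. *Machine Learning*, 67, 169–195.
- Matsuno, D., & Naito, K. (2026). Semiparametric regression with stagewise empirical risk minimization. arXiv:2611.20642.
- Naito, K., & Eguchi, S. (2013). Density estimation with minimization of $U$-divergence. *Machine Learning*, 90, 29–57.
- Nishida, K., & Naito, K. (2021). Kernel density estimation by stagewise algorithm with a simple dictionary. arXiv:2107.13430.
- Rudin, W. (1987). *Real and complex analysis* (3rd ed.). New York: McGraw-Hill.
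- Tinarrage, R. (2026). Sharp approximate Carathéodory theorem and application to iterated Delaunay refinement. arXiv:2606.25854.
- Zhang, T. (2003). Sequential greedy approximation for certain convex optimization problems. *IEEE Transactions on Information Theory*, 49, 682–691.
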